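# The Exact Asymptotic Bit Complexity of Federated Multi-armed Bandits on Synchronous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many bits $N$ heterogeneous agents must exchange to solve a federated multi-armed bandit (FMAB) problem. The agents share a clock and a known, reliable, strongly connected network. They know the horizon $T$, and only transmitted bits are charged. When the network and the number of arms are fixed and $T\to\infty$, the answer is an integer $B^\star$. It equals $2N-2$ for point-to-point messages and $N-1+\gamma$ for local broadcast, where $\gamma$ is the connected domination number or its directed analogue.

On each fixed 1-sub-Gaussian instance, a deterministic algorithm sends $B^\star+o(1)$ bits in expectation and gives every agent regret at most $(1+o(1))\sum_{i:\Delta_i>0}2\log T/(N\Delta_i)$. No smaller asymptotic budget permits logarithmic regret on all Gaussian instances, even if a message of any length counts as one bit. We also show that worst-case regret $\rho\sqrt T$ costs $(N-1)\log_2(\log T/\log\rho)+O(1)$ bits, for every $\rho$ between a sufficiently large constant and $\sqrt T$. One algorithm attains both bounds.

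## 1 Introduction

A learner facing a stochastic multi-armed bandit must try apparently inferior arms often enough to rule them out. For unit-variance Gaussian rewards, an arm with gap $\Delta_i$ costs about $2\log T/\Delta_i$ in regret [Lai and Robbins, 1985].

In the federated version, the value of an arm is the average of its local means over $N$ agents [Shi and Shen, 2021, Zhu et al., 2021]. Cooperation can divide the cost of exploration among the agents. It is also unavoidable, because no agent can find the best arm from its own observations.

Zhang et al. [2025] proposed measuring this cooperation in bits. For their algorithm EpoInc-SE they report order-optimal individual and group regret with $O(\sum_i\Delta_i^{-1}\sqrt{N\log T})$ bits. Their Remark 2 leaves the communication lower bound open and suggests that heterogeneity makes additional communication necessary.

Their model is synchronous, and an agent that sends nothing pays nothing. The time of a message, and its absence, therefore carry information. A lower bound must allow for both, so counting transcripts is not enough. We answer the question in this model with an exact constant.

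**Table 1.** Expected regret and communication for a fixed network and a fixed number of arms. Sums run over suboptimal arms. Lower bounds are for Gaussian rewards.

| Result | Individual regret | Total bits |
|---|---|---|
| EpoInc-SE [Zhang et al., 2025] | $O(\sum_i \log T/(N\Delta_i))$ | $O(\sum_i\sqrt{N\log T}/\Delta_i)$ |
| Upper bound, Theorem 1 | $(1+o(1))\sum_i 2\log T/(N\Delta_i)$ | $B^\star+o(1)$ |
| Lower bound, Theorem 3 | $O(\log T)$ on each instance | no asymptotic budget below $B^\star$ |
| Upper bound, Theorem 2 | $O(\sqrt T)$ in the worst case | $(N-1)\log_2\log_2T+O(1)$ |
| Lower bound, Theorem 4 | $O(\sqrt T)$ in the worst case | $(N-1)\log_2\log_2T-O(1)$ |

**Related Works.** Réda et al. [2022] prove regret lower bounds for weighted averages of local means. In that model, Shidani and Vakili [2023] obtain order-optimal regret with a constant expected number of rounds, using a server and unrestricted messages. For homogeneous agents, Wang et al. [2019] obtain near-minimax regret with $O(N\log(NK))$ transmitted numbers, where $K$ is the number of arms, and prove an $\Omega(N)$ lower bound. Karpov and Zhang [2022] prove an $\Omega(NK)$ bit lower bound for heterogeneous best-arm identification in the coordinator model, where timing carries no information.

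Our algorithms combine several known ideas:

- Coding by time and silence is classical [Dhulipala et al., 2010, Impagliazzo and Williams, 2010].
- Agents that speak only when a local constraint fails appear in distributed monitoring [Sharfman et al., 2007].
- Estimating, testing and falling back on failure is used by Lattimore and Szepesvári [2017] and Jin et al. [2021]. The latter attain the Lai–Robbins constant with constant round complexity.
- Our epoch lengths adapt the batched grids of Perchet et al. [2016] and Gao et al. [2019].
- Decoding a residue from side information is a standard quantization method [Mayekar et al., 2021].

The numbers $2N-2$ and $N-1+\gamma$ are the classical costs of all-to-all gossip [Harary and Schwenk, 1974, Harary and Raghavachari, 1997]. In asynchronous systems, learning about another agent requires a chain of messages [Chandy and Misra, 1986]. In synchronous systems it does not [Goren and Moses, 2020]. The new point in our converse is that logarithmic regret forces all these chains nonetheless.

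**Contribution.** For a fixed, known, synchronous network and a fixed number of arms, we prove the following.

**(1) An exact threshold.** An asymptotic budget of $B^\star$ expected bits gives the centralized Gaussian regret constant, shared equally among the agents. Any smaller budget forces super-logarithmic regret on some Gaussian instance.

**(2) The worst-case trade-off.** We determine the bit cost of worst-case regret $\rho\sqrt T$, for $\rho$ above a constant, up to an additive term that depends only on $N$ and $K$. The lower bound covers randomized and event-triggered algorithms.

**(3) Other objectives.** The same $B^\star+o(1)$ bits achieve the value of a Graves–Lai program for arbitrary continuous utilities, including personalized and max-min objectives.

Section 2 gives the model, Section 3 the algorithms and Section 4 the results. The appendices contain complete proofs and a discussion of limitations.

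## 2 Problem Formulation

**Communication Model.** The network $\mathcal G=(\mathcal N,\mathcal E)$ is a strongly connected directed graph on $N\ge2$ agents. An undirected edge counts as two arcs. Agents know $\mathcal G$, their positions in it, and $T$.

In each slot an agent pulls an arm, observes the reward, and may then transmit. A message is a nonempty binary string and arrives without error before the next slot. Under *broadcast*, it reaches all out-neighbors and is charged once. Under *point-to-point* communication, each outgoing arc may carry its own message, which is charged separately.

Let $\gamma$ be the least number of non-leaf vertices in a spanning out-tree of $\mathcal G$. For an undirected graph this is the connected domination number. Put $g=\gamma$ for broadcast and $g=N-1$ for point-to-point communication, and define
$$B^\star:=N-1+g. \tag{1}$$
Under broadcast, $B^\star=N$ on a clique or a star, and $B^\star=2N-3$ on an undirected ring.

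**System Model.** There are $K\ge2$ arms. The rewards of arm $i$ at agent $j$ are i.i.d. and 1-sub-Gaussian with mean $\mu_{i,j}\in[0,1]$. They are independent across arms and agents. The global mean is $\mu_i=\frac1N\sum_j\mu_{i,j}$.

Unless stated otherwise, an instance has a unique optimal arm $i^*$, and $\Delta_i=\mu_{i^*}-\mu_i$. An instance is *Gaussian* if all rewards are normal with variance one. It is *interior* if $\mu_{i,j}+\Delta_i<1$ for all $i\ne i^*$ and all $j$. This holds, for example, when all local means are below $1/2$.

An algorithm specifies, for each $T$, measurable rules defined on all local histories. It may use private and shared randomness.

**Individual and group regret.** Let $\tau_{i,j}$ count the pulls of arm $i$ by agent $j$ in the $T$ slots. Define
$$R_j(T)=\sum_i\Delta_i\tau_{i,j},\qquad R(T)=\sum_jR_j(T),\qquad y_{i,j}=\frac{\tau_{i,j}}{\log T}.$$
An algorithm is *logarithmic* if $\sup_{T\ge2}\mathbb E[R(T)]/\log T<\infty$ on every Gaussian instance. The bound may depend arbitrarily on the instance.

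**Communication cost.** Let $C(T)$ be the total number of transmitted bits and $M(T)$ the number of messages, so $M(T)\le C(T)$. Our upper bounds concern $C(T)$, and the matching lower bounds concern $M(T)$.

Throughout, $\log$ is natural and $c$ denotes a positive absolute constant that may change between occurrences.

## 3 AnnounceVerify: A Bit-Optimal Algorithm Design

### 3.1 Key Ideas and Algorithm Structure

A short initial exploration suffices to compute a nearly optimal sampling plan, although it does not justify committing to an arm. The agents therefore exchange rough estimates once and follow the resulting plan. Each agent then checks its new observations against its own announcement and speaks only if they disagree. Collective silence certifies the chosen arm with error probability $O(1/T)$.

If the gaps are too small for this approach, the agents fall back on an elimination algorithm, Pulse-SE.

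### 3.2 Communication by Timing

Fix an out-tree with $\gamma$ non-leaves and a spanning in-tree with the same root. A *pulse* is a one-bit message. A *frame* is a block of $W$ slots reserved for one sender, so the position of a pulse encodes one of $W$ symbols. During frames, agents pull arm 1 and discard its rewards.

- **Gather.** Each agent holds an element of an abelian group of order at most $W^d$. Non-root agents act in turn, children before parents in the in-tree. Each sends its subtree sum as $d$ symbols in $d$ frames. The root learns the total using $d(N-1)$ bits and at most $dNW$ slots.
- **Spread.** The root pulses in a chosen subset of the slots of one frame. The other non-leaves of the out-tree repeat this pattern, parents first. Everyone learns the subset in at most $NW$ slots, at a cost of $g$ bits per element.
- **Alarm.** Agents act in the order of Gather with one-slot frames. An agent pulses if it has raised a flag or heard a child. If the root has a flag or hears a child, it spreads one pulse. This takes at most $2N$ slots and $B^\star$ bits. It costs nothing if no flag is raised.

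### 3.3 Announcement and Verification

Let $\ell=\log T$ and $Q=\lceil\ell^{1/(4NK)}\rceil$.

In **Announce**$(n)$, each agent takes $n$ fresh samples of every arm and rounds each empirical mean to the nearest point $a_{i,j}$ of $\{0,1/Q,\dots,1\}$. Agent $j$ contributes the column $Qa_{\cdot,j}$ to a Gather in $\mathbb Z_{Q+1}^{K\times N}$, with $W=(Q+1)^{NK}$ and $d=1$. The root spreads the result as one symbol. Everyone then knows the matrix $a$, and exactly $B^\star$ bits have been sent. Write $a_i=\frac1N\sum_ja_{i,j}$.

To *commit* means to pull one arm and remain silent until the horizon. Ties are broken by a fixed rule.

> **Algorithm 1: AnnounceVerify** (parameter $\rho$)
>
> **Stage 1.** Run Announce$(\lceil\sqrt\ell\rceil)$. Set $\hat\imath=\arg\max_ia_i$ and $\hat\Delta_i=a_{\hat\imath}-a_i$. If $\hat\Delta_i<6/Q$ for some $i\ne\hat\imath$, go to Stage 3.
>
> **Stage 2.** Each agent takes $s_i$ fresh samples of arm $i$, where
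> $$s_{\hat\imath}=\lceil2Q^2\ell\rceil,\qquad s_i=\left\lceil\frac{2\ell}{N(\hat\Delta_i-5/Q)^2}\right\rceil\quad(i\ne\hat\imath).$$
> Let $Y_{i,j}$ be their mean. Agent $j$ raises a flag if $|Y_{i,j}-a_{i,j}|>2/Q$ for some $i$. Run Alarm. If there is no alarm, commit to $\hat\imath$.
>
> **Stage 3.** Run Announce$(\lceil8Q^2\ell\rceil)$. If one of the new $a_i$ exceeds all others by more than $2/Q$, commit to that arm.
>
> **Stage 4.** Run Pulse-SE from scratch with parameters $T$ and $\rho$, until time runs out.

### 3.4 Arm Elimination Policy

Let $T\ge NK$ and $2\le\rho\le\sqrt T$. Put $w_k=(2^k-1)\log_2\rho+2k$, and let $L$ be the least $k$ with $2^{w_k}\ge T/K$. Epochs count down from $L$ to $0$. For $0\le k\le L$, define
$$n_k=\left\lceil \frac{2^{-w_k}T}{K}\right\rceil,\quad h_k=\frac1{\sqrt{Nn_k}},\quad \beta_k=\sqrt{2\log(2K2^{w_k})},\quad\theta_k=\left(\beta_k+\tfrac12\right)h_k.$$
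Also set
$$h_{L+1}=1,\quad \kappa=\sqrt{2\log(2K(L+1)T)},\quad q_k=\left\lceil\frac{7N\kappa h_{k+1}}{h_k}\right\rceil.$$

> **Algorithm 2: Pulse-SE**
>
> Start with $\mathcal S=\{1,\dots,K\}$ and $\tilde\mu_i^{L+1}=0$. For $k=L,\dots,0$:
>
> 1. Each agent pulls every $i\in\mathcal S$ until it holds $n_k$ samples of it. Let $z_{i,j}$ be the integer nearest to their mean divided by $h_k$.
> 2. Gather $(\sum_jz_{i,j}\bmod q_k)_{i\in\mathcal S}$, with $W=\lceil T^{1/4}\rceil$ and $d=d_k:=\lceil K\log q_k/\log W\rceil$.
> 3. The root takes the representative $Z_i$ of each residue that is closest to $N\tilde\mu_i^{k+1}/h_k$. It sets $\tilde\mu_i^k=h_kZ_i/N$.
> 4. If $k\ge1$, the root removes the arms with $\tilde\mu_i^k<\max_{i'\in\mathcal S}\tilde\mu_{i'}^k-2\theta_k$. If $k=0$, it removes all but the leader. It spreads the set of removed arms in frames of $K$ slots.
>
> Commit to the remaining arm.

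## 4 Analysis

The following lemma limits what timing and silence can achieve. With fewer than $B^\star$ messages, some agent can influence another only by selecting from a list whose length does not grow with $T$.

Draw all rewards in advance, in tables indexed by arm and slot. Let $\omega_j$ consist of agent $j$'s table and private randomness, and let $\xi$ be the shared randomness.

**Lemma 1.** *Fix an algorithm, a horizon and an arm $i$. Let $H=(B^\star)^{|\mathcal E|}$. For each ordered pair $u\ne v$ there is a list $\mathcal L_{u,v}$ of at most $H$ numbers, determined by $\xi$ and $(\omega_j)_{j\ne v}$, such that*
$$M(T)<B^\star\quad\Longrightarrow\quad y_{i,u}\in\mathcal L_{u,v}\ \text{ for some }u\ne v. \tag{2}$$

**Proof Sketch of Lemma 1.** Some agent $v$ has no chain of messages to some agent $u$. The history of $u$ can be reconstructed without $v$'s data from the number of relevant messages on each arc. Their times and contents need not be supplied. See Appendix C.1.

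### 4.1 Upper Bound

**Theorem 1 (Fixed instances).** *Fix $\mathcal G$, $K$ and an instance. For any choice of $\rho=\rho_T\in[2,\sqrt T]$, AnnounceVerify satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R_j(T)]}{\log T}\le\sum_{i\ne i^*}\frac2{N\Delta_i}\quad\text{for every }j,\qquad\lim_{T\to\infty}\mathbb E[C(T)]=B^\star.$$

**Proof Sketch of Theorem 1.** With high probability, only Stage 1 transmits and Stage 2 accounts for the leading regret. A wrong arm passes all local checks only if a pooled mean has a deviation of probability $O(1/T)$. See Appendix C.2.

**Remark 1.** On interior Gaussian instances, every logarithmic algorithm has $\liminf_T\mathbb E[R(T)]/\log T\ge\sum_{i\ne i^*}2/\Delta_i$ (Appendix B). On these instances, Theorem 1 therefore has the optimal constant for the group and for the worst-off agent.

**Theorem 2 (Worst case).** *Let $T\ge NK$, $2\le\rho\le\sqrt T$ and $m=\log_2(\log T/\log\rho)$. On every instance, Pulse-SE satisfies*
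$$\mathbb E[R_j(T)]\le c\left(\rho\sqrt{\frac{KT\log K}{N}}+NKm\,T^{1/4}\right)\quad\text{for every }j,$$
*and in every run*
$$C(T)\le(N-1)m+cNK\left(1+\frac{m\log N}{\log T}\right).$$
*AnnounceVerify satisfies the same bounds with an additional $O_{N,K}(\log^2T)$ regret and $3B^\star$ bits.*

**Proof Sketch of Theorem 2.** There are $m+O(1)$ epochs. The ratios $h_{k+1}/h_k$ telescope, and each pulse carries about $\frac14\log_2T$ bits of information. The root speaks only once per eliminated arm. See Appendix C.3.

### 4.2 Lower Communication Bound

**Theorem 3 (Logarithmic regret).** *Fix $\mathcal G$ and $K$, and consider any logarithmic algorithm.*

*(i) Taking the supremum over Gaussian instances,*
$$\sup_\mu\ \limsup_{T\to\infty}\mathbb E_\mu[M(T)]\ge B^\star.$$

*(ii) Suppose also that $\limsup_T\mathbb E[R(T)]/\log T\le\sum_{i\ne i^*}2/\Delta_i$ on every interior Gaussian instance. Then $\limsup_T\mathbb E_\mu[M(T)]\ge B^\star$ for Lebesgue-almost every such instance.*

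**Proof Sketch of Theorem 3.** Under logarithmic regret, each agent's number of pulls reveals the scale of the gap. We choose a prior under which any $N-1$ agents know almost nothing about that scale. With many more scales than $H$, the lists of Lemma 1 rarely contain a suitable number. In (ii), the number of pulls reveals the gap itself. See Appendix C.4.

**Remark 2.** If the agents are known to be homogeneous, Stage 1 can omit Gather and use the root's column for everyone. The proof of Theorem 1 then applies unchanged and gives $g+o(1)$ bits. Heterogeneity thus costs at least $N-1$ additional bits, which confirms the suggestion of Zhang et al. [2025]. On a broadcast clique, one bit suffices for homogeneous agents, whereas heterogeneous agents need $N$.

**Theorem 4 (Worst case).** *Let $T\ge2$ and $\rho\ge2$. Suppose that $\mathbb E[R_j(T)]\le\rho\sqrt T$ for every agent and every Gaussian instance. Then on some Gaussian instance,*
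$$\mathbb E[M(T)]\ge(N-1)\left(\log_2\frac{\log T}{\log(\rho N)}-10\right).$$

**Proof Sketch of Theorem 4.** If two agents often remain silent throughout a long interval, their behavior on different instances can be spliced together. One of them then makes identical choices on two instances with different optimal arms. Hence nearly $N-1$ agents must speak, in expectation, in each of many disjoint intervals. See Appendix C.5.

**Corollary 1 (Bit complexity).** *Fix $\mathcal G$ and $K$, and consider Gaussian instances.*

*(i) A logarithmic algorithm with $\limsup_T\mathbb E[C(T)]\le B$ on every instance exists if and only if $B\ge B^\star$.*

*(ii) There is $\rho_0=\rho_0(N,K)$ such that, for $\rho_0\le\rho\le\sqrt T$, the least worst-case expected number of bits compatible with worst-case individual regret $\rho\sqrt T$ is*
$$(N-1)\log_2\frac{\log T}{\log\rho}+O_{N,K}(1).$$

*Both statements also hold for the number of messages.*

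### 4.3 Other Objectives

Suppose that $\mu$ lies in a known set $\Theta\subseteq[0,1]^{K\times N}$. Agent $j$ values arm $i$ at $f_{i,j}(\mu)$, where $f_{i,j}:[0,1]^{K\times N}\to[0,1]$ is known and continuous. Put $\Delta_{i,j}(\mu)=\max_{i'}f_{i',j}(\mu)-f_{i,j}(\mu)$. In this subsection, $R(T)=\sum_{i,j}\Delta_{i,j}(\mu)\tau_{i,j}$.

When every agent has a unique best arm under $\mu$, let $\mathrm{Alt}(\mu)$ be the set of $\lambda\in\Theta$ under which at least one of these arms is suboptimal for its agent. Define
$$V(\mu)=\inf\Big\{\sum_{i,j}\alpha_{i,j}\Delta_{i,j}(\mu):\ \alpha\in[0,\infty)^{K\times N},\ \sum_{i,j}\alpha_{i,j}(\mu_{i,j}-\lambda_{i,j})^2\ge2\ \ \forall\lambda\in\mathrm{Alt}(\mu)\Big\}. \tag{3}$$
This is the Gaussian program of Graves and Lai [1997], written with finite weights on all arms.

**Theorem 5.** *Fix $\mathcal G$, $K$, $\Theta$ and $f$. There is a deterministic algorithm that never sends more than $3B^\star$ bits and satisfies*
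$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le V(\mu),\qquad\lim_{T\to\infty}\mathbb E[C(T)]=B^\star$$
*for 1-sub-Gaussian rewards and every $\mu\in\Theta$ at which each agent has a unique best arm.*

The proof is in Appendix C.7. We do not claim matching lower bounds for every $\Theta$ and $f$.

## 5 Conclusion

On a fixed, known, synchronous network, logarithmic regret for heterogeneous Gaussian bandits asymptotically requires as many messages as one all-to-all exchange. One bit per message suffices, even for the centralized regret constant. Worst-case regret of order $\sqrt T$ instead costs $(N-1)\log_2\log_2T+O(1)$ bits, and the topology affects only the additive term.

## A Appendix / A fact about graphs

A *chain* from $v$ to $u$ is a sequence of messages along a directed walk from $v$ to $u$, sent in strictly increasing slots. The following gossip bound goes back to Harary and Schwenk [1974] and Harary and Raghavachari [1997]. We prove it in the form needed here.

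**Lemma 2.** *If a run contains a chain from every agent to every other agent, then $M(T)\ge B^\star$.*

*Proof.* Every agent transmits. Let $z$ be an agent whose first message is sent last, say in slot $t$. Select one first message from each of the other $N-1$ agents. None belongs to a chain from $z$, because every message of such a chain is sent by $z$ or after slot $t$.

It remains to find $g$ messages in chains from $z$. In the point-to-point model, each of the other $N-1$ agents receives one. Under broadcast, give each $u\ne z$ as its parent the last sender of a chain from $z$ that reaches $u$ earliest. This parent is $z$ or was reached strictly earlier. We obtain a spanning out-tree, and each of its at least $\gamma$ non-leaves sent a message in a chain from $z$. ∎

## B Appendix / Preliminaries

The mean of $n$ independent 1-sub-Gaussian variables exceeds its expectation by at least $x\ge0$ with probability at most $e^{-nx^2/2}$. The same bound holds for the lower tail. We also need the change-of-measure argument of Lai and Robbins [1985].

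**Lemma 3.** *Consider a logarithmic algorithm, a Gaussian instance $\mu$ and an arm $i\ne i^*$. Let $\delta\in[0,\infty)^N$ satisfy $\mu_{i,j}+\delta_j\le1$ for all $j$, and $\frac1N\sum_j\delta_j>\Delta_i$. For every $\eta>0$,*
$$\mathbb P_\mu\Big(\sum_j\delta_j^2y_{i,j}\le2-\eta\Big)\to0.$$

*Proof.* Add $\delta$ to row $i$ to obtain an instance $\lambda$ whose unique optimal arm is $i$. The log-likelihood ratio of the observations is
$$\log\frac{d\mathbb P_\mu}{d\mathbb P_\lambda}=\frac12\sum_j\delta_j^2\tau_{i,j}+Z.$$
Under $\mu$, $Z$ is a sum of martingale differences with $\mathbb E_\mu Z^2=\sum_j\delta_j^2\,\mathbb E_\mu\tau_{i,j}=O(\log T)$. Hence $\mathbb P_\mu(Z>\frac\eta4\log T)\to0$.

Let $E$ be the event in the statement, intersected with $\{Z\le\frac\eta4\log T\}$. On $E$, an agent with $\delta_j>0$ pulls arm $i$ only $O(\log T)$ times, so its regret under $\lambda$ is linear. Markov's inequality gives $\mathbb P_\lambda(E)=O(\log T/T)$. Therefore $\mathbb P_\mu(E)\le T^{1-\eta/4}\mathbb P_\lambda(E)\to0$. ∎

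On an interior instance we may take $\delta=(1+\eta)\Delta_i\mathbf 1$ for every small $\eta>0$. With $S_i=\sum_jy_{i,j}$, this gives
$$\mathbb E\big[(2/\Delta_i^2-S_i)_+\big]\to0. \tag{4}$$
Since $R(T)/\log T=\sum_{i\ne i^*}\Delta_iS_i$, Remark 1 follows.

**A family of instances.** For $x\in[-\frac12,\frac12]^N$, let $\mu[x]$ be the Gaussian instance, possibly with a tie, given by
$$\mu_{1,j}=\tfrac12,\qquad\mu_{2,j}=\tfrac12+x_j,\qquad\mu_{i,j}=0\quad(i\ge3).$$
Let $\zeta_1,\dots,\zeta_{N-1}$ be independent and uniform on $[-\frac1{8N},\frac1{8N}]$, and put $\zeta_N=-\sum_{j<N}\zeta_j$. Then $|\zeta_j|\le\frac18$, and any $N-1$ coordinates of $\zeta$ have a joint density.

For $0\le\Delta\le\frac1{16N}$, let $\mathbb P_\Delta$ denote probability under the random instance $\mu[\zeta-\Delta\mathbf 1]$. Arm 2 then has gap $\Delta$.

## C Appendix / Proofs

### C.1 Proof of Lemma 1

For $p\in\{0,\dots,B^\star-1\}^{\mathcal E}$, define the *$p$-censored run* as follows. Use the same tables and randomness, but deliver only the first $p_e$ messages along each arc $e$. If $p_e=0$ on every arc leaving $v$, the other agents' behavior in this run does not depend on $\omega_v$. Let $\mathcal L_{u,v}$ consist of the values of $y_{i,u}$ in all such runs. There are at most $H$ of them.

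Suppose that the true run has $M(T)<B^\star$. By Lemma 2, it has no chain from some $v$ to some $u\ne v$. Put $t_u=T+1$. For $j\ne u$, let $t_j$ be the last slot in which a chain from $j$ to $u$ starts, or $0$ if there is none.

For $e=(j,k)$, let $p_e$ count the messages sent along $e$ before slot $t_k$. If $j\ne u$, each of them starts a chain to $u$. In all cases they are therefore sent no later than $t_j$. Since $t_v=0$, we have $p_e=0$ on the arcs leaving $v$.

We prove by induction on $t$ that every agent $k$ with $t\le t_k$ receives the same messages, in the same slots, before slot $t$ in the true and censored runs. It then acts and transmits identically through slot $t$. The case $t=1$ is trivial.

For the inductive step, fix $e=(j,k)$ with $t\le t_k$. By induction, $j$ sends the same messages in both runs through slot $\min(t-1,t_j)$.

- If $t-1\le t_j$, these are all its messages before slot $t$. At most $p_e$ of them travel along $e$, so none is suppressed.
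- If $t-1>t_j$, it has sent exactly $p_e$ messages along $e$ by slot $t_j$. The true run has no further message on $e$ before slot $t_k$. The censored run suppresses all further messages on $e$.

This completes the induction. Taking $k=u$ shows that $y_{i,u}$ is the same in both runs, so it belongs to $\mathcal L_{u,v}$. ∎

### C.2 Proof of Theorem 1

Constants in this proof may depend on $N$ and $K$. We have $Q\le2\ell^{1/16}$ and $(Q+1)^{NK}=O(\ell^{1/4})$. Thus Stage 1 takes $O(\sqrt\ell)$ slots. Stages 1–3 together take $O(\ell^{9/8})$ slots and at most $3B^\star$ bits.

**Bound the probability of a wrong commitment.** Condition on Stage 1, and suppose that Stage 2 starts with $\hat\imath\ne i^*$. Put $Y_i=\frac1N\sum_jY_{i,j}$. If no flag is raised, then $Y_{\hat\imath}-Y_{i^*}\ge\hat\Delta_{i^*}-4/Q$. Since $\mu_{i^*}\ge\mu_{\hat\imath}$, this implies
$$Y_{\hat\imath}-\mu_{\hat\imath}\ge1/Q\qquad\text{or}\qquad\mu_{i^*}-Y_{i^*}\ge\hat\Delta_{i^*}-5/Q.$$
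Each $Y_i$ pools $Ns_i$ fresh samples. By the choice of $s_i$, each of the two events has probability at most $1/T$.

An empirical mean within $1/(2Q)$ of $\mu_{i,j}$ gives $|a_{i,j}-\mu_{i,j}|\le1/Q$ after rounding. In Stage 3, this fails for some entry with probability at most $2NK/T$.

Let $\mathsf{Bad}$ be the event that Stage 2 commits wrongly or that some entry announced in Stage 3 has error above $1/Q$. On every instance,
$$\mathbb P(\mathsf{Bad})\le(2+2NK)/T. \tag{5}$$
Outside $\mathsf{Bad}$, every commitment in Stages 2 and 3 is correct.

**Bound the regret.** Fix the instance and take $T$ large enough that $Q>8/\min_{i\ne i^*}\Delta_i$. Outside $\mathsf{Bad}$, the agents then commit to $i^*$ by the end of Stage 3.

Let $\mathsf{Good}$ be the event that all empirical means computed in Stages 1 and 2 are within $1/(2Q)$ of their expectations. Since $s_i\ge2\ell/N$, each of these means uses at least $\sqrt\ell$ samples when $T$ is large. Hence
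$$\mathbb P(\mathsf{Good}^c)\le4NK\exp\big(-\sqrt\ell/(8Q^2)\big)=o(\ell^{-2}). \tag{6}$$

On $\mathsf{Good}$ we have $\hat\imath=i^*$ and $|\hat\Delta_i-\Delta_i|\le2/Q$, so Stage 2 is entered. Moreover $|Y_{i,j}-a_{i,j}|\le3/(2Q)$, so no flag is raised. Splitting into $\mathsf{Good}$, $\mathsf{Good}^c\setminus\mathsf{Bad}$ and $\mathsf{Bad}$ gives
$$\mathbb E[R_j(T)]\le O(\sqrt\ell)+\sum_{i\ne i^*}\frac{2\Delta_i\ell}{N(\Delta_i-7/Q)^2}+O(\ell^{9/8})\,\mathbb P(\mathsf{Good}^c)+T\,\mathbb P(\mathsf{Bad}).$$
The regret claim follows from (5), (6) and $Q\to\infty$.

**Bound the communication.** On $\mathsf{Good}$, exactly $B^\star$ bits are sent. Every run sends at most $3B^\star+O(\log\ell)$ bits, by the bound for Pulse-SE proved independently in Appendix C.3. Equation (6) gives $\mathbb E[C(T)]\to B^\star$. ∎

### C.3 Proof of Theorem 2

**Bound the communication.** We have $1\le m\le\log_2\log_2T$. If $k\ge m+1$, then $w_k\ge\log_2T$, so $L\le m+2$. Since $h_k\le h_{k+1}$, we have $q_k\le8N\kappa h_{k+1}/h_k$. Also $1/h_0\le T$ and $\kappa\le c\sqrt{\log T}$. Telescoping gives
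$$\sum_{k=0}^Ld_k\le L+1+\frac{4K}{\log T}\Big((L+1)\log(8N\kappa)+\log T\Big)\le m+cK\Big(1+\frac{m\log N}{\log T}\Big).$$
The calls to Gather cost $(N-1)\sum_kd_k$ bits, and the calls to Spread cost at most $(K-1)g$. This proves the bit bound. All frames together occupy at most $cNKmT^{1/4}$ slots, each of which adds at most 1 to an agent's regret.

**Check the decoding.** Draw the samples retained by each agent from a separate i.i.d. stack for each arm. Define the *ideal* estimates $\tilde\mu_i^k=\frac{h_k}N\sum_jz_{i,j}$ from these stacks, for all arms and epochs. Let $\varepsilon_k=\max_i|\tilde\mu_i^k-\mu_i|$. Rounding contributes at most $h_k/2$, so for $x\ge0$,
$$\mathbb P\big(\varepsilon_k>(x+\tfrac12)h_k\big)\le2Ke^{-x^2/2}. \tag{7}$$

With probability at least $1-1/T$, we have $\varepsilon_k\le(\kappa+\frac12)h_k$ for all $k$. Then
$$|\tilde\mu_i^k-\tilde\mu_i^{k+1}|\le3\kappa h_{k+1}.$$
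This includes $k=L$, because $\mu_i\in[0,1]$ and $h_{L+1}=1$. The true integer sum is therefore at distance less than $q_k/2$ from $N\tilde\mu_i^{k+1}/h_k$. By induction over epochs, every residue is decoded correctly.

Decoding errors thus add at most 1 to the expected regret. It remains to analyze the run with ideal estimates.

**Bound the regret.** If the best remaining arm is removed in epoch $k\ge1$, its mean exceeds that of the surviving leader by at most $2(\varepsilon_k-\theta_k)$. Until the last elimination, some remaining arm therefore has gap at most
$$\Gamma=2\sum_{k=1}^L(\varepsilon_k-\theta_k)_+.$$
Every arm that survives epoch $k\ge1$ has gap at most $\Gamma+2\varepsilon_k+2\theta_k$. The final arm has gap at most $\Gamma+2\varepsilon_0$. Since $n_L=1$, an agent's regret outside frames is at most
$$K+T\Gamma+2T\varepsilon_0+2K\sum_{k=0}^{L-1}n_k(\varepsilon_{k+1}+\theta_{k+1}). \tag{8}$$

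Integrating (7) and using $\beta_k\ge1$ gives
$$\mathbb E(\varepsilon_k-\theta_k)_+\le h_k2^{-w_k},\qquad\mathbb E\varepsilon_k\le2\theta_k.$$
Now $h_k\le2^{w_k/2}\sqrt{K/(NT)}$ and $w_k\ge2k$. Hence
$$T\,\mathbb E\Gamma\le2\sqrt{KT/N},\qquad T\,\mathbb E\varepsilon_0\le c\sqrt{KT\log K/N}.$$

For $k<L$, the definition of $L$ gives $Kn_k\le2T2^{-w_k}$. Moreover,
$$\tfrac12w_{k+1}-w_k=\tfrac12\log_2\rho+1-k,\qquad\beta_{k+1}\le c\sqrt{\rho\,2^k\log K}.$$
It follows that
$$Kn_k\theta_{k+1}\le c\,\rho\,2^{-k/2}\sqrt{KT\log K/N}.$$
Summing in (8) and adding the frames proves the bound for Pulse-SE.

For AnnounceVerify, Stages 1–3 add $O_{N,K}(\ell^{9/8})$ slots and at most $3B^\star$ bits. By (5), wrong commitments add at most $2+2NK$ to the expected regret. Stage 4 is a truncated run of Pulse-SE on fresh samples. ∎

### C.4 Proof of Theorem 3

**Part (i).** Fix $\epsilon>0$, and apply Lemma 1 to arm 2.

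*Each gap confines the number of pulls to an interval.* Let $0<\Delta\le\frac1{16N}$. Apply Lemma 3 with $\delta=2N\Delta e_u$ and $\eta=1$, where $e_u$ is the $u$-th unit vector. Bounded convergence over $\zeta$ gives
$$\mathbb P_\Delta\big(y_{2,u}<(2N\Delta)^{-2}\big)\to0.$$

The function $F(\mu)=\sup_{T\ge2}\mathbb E_\mu[R(T)]/\log T$ is finite and measurable. Choose $F_\Delta\ge1/\Delta$ with $\mathbb P_\Delta(F(\mu)>F_\Delta)\le\epsilon$. Markov's inequality gives $\mathbb P_\Delta(y_{2,u}>F_\Delta/(\epsilon\Delta))\le2\epsilon$. Thus the interval
$$I_\Delta=\big[(2N\Delta)^{-2},\ F_\Delta/(\epsilon\Delta)\big],$$
which does not depend on $T$, satisfies
$$\mathbb P_\Delta(y_{2,u}\notin I_\Delta)\le2\epsilon+o(1)\quad\text{for every }u. \tag{9}$$

*The lists barely depend on the gap.* For each $v$, the vector $(\zeta_j)_{j\ne v}$ has a density, and translation is continuous in $L^1$. For all sufficiently small $\Delta$, subtracting $\Delta$ from each coordinate therefore changes its law by at most $\epsilon$ in total variation.

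The conditional law of $\mathcal L_{u,v}$ given the instance depends only on the means of agents other than $v$. For every $T$, its laws under $\mathbb P_\Delta$ and $\mathbb P_0$ are therefore also within $\epsilon$. Together with (9), this gives
$$\mathbb P_\Delta(y_{2,u}\in\mathcal L_{u,v})\le\mathbb P_0(\mathcal L_{u,v}\cap I_\Delta\ne\emptyset)+3\epsilon+o(1). \tag{10}$$

*Average over many gaps.* The left endpoint of $I_\Delta$ tends to infinity as $\Delta\to0$. We can therefore choose a set $\mathcal D$ of $\lceil H/\epsilon\rceil$ gaps that satisfy (10) and have pairwise disjoint intervals. A list meets at most $H$ of these intervals. Average (10) over $\mathcal D$, sum over pairs, and use (2):
$$\limsup_{T\to\infty}\frac1{|\mathcal D|}\sum_{\Delta\in\mathcal D}\mathbb P_\Delta\big(M(T)<B^\star\big)\le4N^2\epsilon.$$

By Fatou's lemma, some fixed instance $\mu$ with a unique optimal arm has $\liminf_T\mathbb P_\mu(M(T)<B^\star)\le4N^2\epsilon$. On that instance, $\limsup_T\mathbb E_\mu[M(T)]\ge(1-4N^2\epsilon)B^\star$. Since $\epsilon$ is arbitrary, (i) follows.

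**Part (ii).** We first show that on every interior instance,
$$y_{i,j}\to\frac2{N\Delta_i^2}\quad\text{in probability, for all }i\ne i^*\text{ and all }j. \tag{11}$$

The assumed regret bound says that $\limsup_T\sum_{i\ne i^*}\Delta_i\,\mathbb E[S_i-2/\Delta_i^2]\le0$. Combined with (4), it gives $S_i\to2/\Delta_i^2$ in $L^1$.

For $j\ne k$ and small $h\in(0,1)$, apply Lemma 3 with $\eta=h^2$ and
$$\delta=\Delta_i\big((1+h^2)\mathbf 1+h(e_j-e_k)\big).$$
Expanding the squares shows that, with probability tending to one,
$$\Delta_i^2\big((1+6h^2)S_i+2h(y_{i,j}-y_{i,k})\big)>2-h^2.$$
Also $\Delta_i^2S_i\le2+h^2$ with probability tending to one. These two inequalities imply $y_{i,j}-y_{i,k}\ge-10h/\Delta_i^2$. Exchanging $j$ and $k$ and taking $h$ arbitrarily small proves (11).

Now draw $\mu$ uniformly from a closed box of positive volume that consists of interior instances. The optimal arm is constant on the box. Fix a suboptimal arm $i$ and apply Lemma 1 to it.

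Condition on $\mathcal L_{u,v}$ and on all means except $\mu_{i,v}$. The latter remains uniform on an interval. The derivative of $2/(N\Delta_i^2)$ with respect to $\mu_{i,v}$ is at least $4/N^2$. So $2/(N\Delta_i^2)$ has conditional density at most a constant $D$ that depends only on the box. For every $\eta>0$,
$$\mathbb P(y_{i,u}\in\mathcal L_{u,v})\le2\eta HD+\mathbb P\Big(\Big|y_{i,u}-\frac2{N\Delta_i^2}\Big|>\eta\Big).$$

The last term tends to zero by (11) and bounded convergence. Since $\eta$ is arbitrary, (2) shows that the average of $\mathbb P_\mu(M(T)<B^\star)$ over the box tends to zero. By Fatou's lemma, $\liminf_T\mathbb P_\mu(M(T)<B^\star)=0$ for almost every $\mu$ in the box. Countably many such boxes cover the interior instances, which proves (ii). ∎

### C.5 Proof of Theorem 4

**Lemma 4.** *Assume the regret bound of Theorem 4. Fix $u\ne v$ and integers $1\le s<t\le T$. Let $p$ be the probability under $\mathbb P_0$ that both $u$ and $v$ are silent in slots $s+1,\dots,t$. Then*
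$$p^5\le2^{16}N^2\rho\,\frac{\sqrt{Ts}}t.$$

*Proof.* Assume $p>0$. Put $J=\lceil8/p\rceil\le9/p$ and $h=p/(18NJ\sqrt s)$. For $k,l\in\{1,\dots,J\}$, let *run $(k,l)$* be a run on the instance
$$\mu[\zeta+khe_u-lhe_v].$$

**Couple the runs.** Given $\zeta$, agent $u$ has $J$ tables for arm 2, one for each $k$. Their first $s$ entries are Gaussian vectors whose common coordinate mean ranges over an interval of length at most $Jh$. The log-density is concave in this mean. The pointwise minimum of the $J$ densities is therefore the minimum of the two extreme densities, and it has mass at least $1-Jh\sqrt s$.

We can thus couple the tables so that their first $s$ entries all agree with at least this probability. Do the same for $v$, independently given $\zeta$. Use the same remaining rewards and the same randomness in all runs. Each run has the correct distribution. The coupling fails with probability at most $2Jh\sqrt s\le p/18$.

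**Find three silent diagonal runs.** The vector $\zeta+kh(e_u-e_v)$ still has sum zero. At most two of its first $N-1$ coordinates have been shifted, each by at most $Jh$. Its law is therefore within $8NJh\le8p/18$ of the law of $\zeta$ in total variation.

Let $E_k$ be the event that the coupling succeeds and that $u,v$ are silent in slots $s+1,\dots,t$ of run $(k,k)$. Then $\mathbb P(E_k)\ge p/2$. If $X$ counts the events $E_k$ that occur, then $X\le2+J\,\mathbb I\{X\ge3\}$. Hence
$$\mathbb P(X\ge3)\ge p/2-2/J\ge p/4.$$

**Splice the runs.** Suppose that $E_k$ and $E_l$ occur. All runs agree through slot $s$. In runs $(k,k)$ and $(l,l)$, the remaining agents hear nothing from $u$ or $v$ in slots $s+1,\dots,t$. They therefore behave identically in these two runs through slot $t$.

Induction over slots now shows that, in run $(k,l)$, these agents behave in that same way, $u$ behaves as in $(k,k)$, and $v$ behaves as in $(l,l)$. Indeed, each has the same table and has received the same messages as in the run it is compared with. In particular, $u$ and $v$ stay silent.

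If $X\ge3$, choose $l<k<l'$ whose events occur. Agent $u$ makes the same first $t$ pulls in runs $(k,l)$ and $(k,l')$. In the first run, arm 2 beats every other arm by at least $h/N$. In the second, arm 1 does. The two regrets of $u$ therefore sum to at least $th/N$.

Every off-diagonal run has a unique optimal arm. Summing the expected regret of $u$ over these runs gives
$$J^2\rho\sqrt T\ge\frac p4\cdot\frac{th}N.$$
Substituting $h$ and using $J\le9/p$ proves the lemma, since $72\cdot9^3<2^{16}$. ∎

**Count the messages.** Put
$$m'=\log_2\frac{\log T}{\log(\rho N)},\qquad\Lambda=64\log_2(\rho N),\qquad t_k=\big\lceil T2^{-\Lambda(2^k-k)}\big\rceil.$$
We may assume $m'>10$. Consider the integers $2\le k\le m'-7$, of which there are at least $m'-9$. They satisfy $\Lambda2^{k+1}\le\log_2T$, so rounding increases $t_{k+1}$ by a factor of at most two. Consequently,
$$\frac{\sqrt{Tt_{k+1}}}{t_k}\le2\cdot2^{-\Lambda(k-1)/2}<1.$$
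In particular, $t_{k+1}<t_k$, and the intervals $(t_{k+1},t_k]$ are disjoint.

By Lemma 4, the probability $p$ that a given pair is silent in $(t_{k+1},t_k]$ satisfies
$$(Np)^5\le2^{17}N^7\rho\,(\rho N)^{-32(k-1)}\le2^{-5(k-1)},$$
where the last step uses $\rho N\ge4$.

If $r$ agents are silent, then $r-1\le\binom r2$. The number of senders is thus at least $N-1$ minus the number of silent pairs. The expected number of messages in the interval is at least
$$N-1-\binom N2\frac{2^{1-k}}N=(N-1)(1-2^{-k}).$$
Summing over $k$ gives $\mathbb E_0[M(T)]\ge(N-1)(m'-9.5)$.

Some instance in the support of this prior attains the bound, but its two best arms are tied. For fixed $T$, $M(T)$ is bounded and the law of the tables is continuous in $\mu$ in total variation. A small perturbation gives an instance with a unique optimal arm and $\mathbb E[M(T)]\ge(N-1)(m'-10)$. ∎

### C.6 Proof of Corollary 1

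Part (i) follows from Theorems 1 and 3(i).

For part (ii), Theorem 2 shows that Pulse-SE with parameter $\rho'$ has regret at most $c_1\rho'\sqrt T$, where $c_1=c_1(N,K)\ge1$. Take $\rho_0=\max\{4,c_1^2,\sqrt{NK}\}$ and $\rho'=\sqrt\rho$. Then $T\ge NK$, $\rho'\ge2$ and $c_1\rho'\le\rho$. Replacing $\rho$ by $\rho'$ increases $m$ by one, which gives the upper bound.

The lower bound follows from Theorem 4 and $\log(\rho N)\le(1+\log_2N)\log\rho$. Since $M(T)\le C(T)$, both parts hold for either cost. ∎

### C.7 Proof of Theorem 5

**The algorithm.** Run Announce$(\lceil\sqrt\ell\rceil)$. If every agent has a unique best arm under $a$, minimize $\sum_{i,j}\alpha_{i,j}\Delta_{i,j}(a)$ over $\alpha\in[0,Q]^{K\times N}$, subject to
$$\sum_{i,j}\alpha_{i,j}\big(|a_{i,j}-\lambda_{i,j}|-2/Q\big)_+^2\ge2\qquad\text{for all }\lambda\in\mathrm{Alt}(a). \tag{12}$$
The feasible set is compact, and $a$ takes finitely many values. A minimizer can therefore be fixed in advance whenever the set is nonempty.

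Agent $j$ takes $\lceil\alpha_{i,j}\ell+\sqrt\ell\rceil$ fresh samples of arm $i$. It then pulls its best arm under $a$ until all agents have finished. Flags and Alarm are as in Stage 2. If there is no alarm, each agent commits to its best arm under $a$.

After a tie, infeasibility or an alarm, run Announce$(\lceil8Q^2\ell\rceil)$ and commit to the best arms under the new matrix. Every run uses at most $3B^\star$ bits and commits within $O(\ell^{9/8})$ slots.

**Bound the error.** A commitment after a silent Alarm is wrong only if $\mu\in\mathrm{Alt}(a)$. In that case, independence and (12) bound the conditional probability of no flag by
$$\prod_{i,j}\exp\Big(-\tfrac12\alpha_{i,j}\ell\,\big(|a_{i,j}-\mu_{i,j}|-2/Q\big)_+^2\Big)\le\frac1T.$$
For large $T$, continuity shows that every matrix within $1/Q$ of $\mu$ entrywise has the correct best arms. The fallback is therefore wrong with probability at most $2NK/T$.

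**Bound the regret and communication.** Define $\mathsf{Good}$ as in Appendix C.2, so that (6) holds. On this event, for large $T$,
$$\mathrm{Alt}(a)=\mathrm{Alt}(\mu),\qquad\Delta_{i,j}(a)=(1+o(1))\Delta_{i,j}(\mu).$$

The set $\mathrm{Alt}(\mu)$ is bounded away from $\mu$, so (3) is feasible. Fix any feasible $\alpha^0$. On $\mathsf{Good}$,
$$\big(|a_{i,j}-\lambda_{i,j}|-2/Q\big)_++3/Q\ge|\mu_{i,j}-\lambda_{i,j}|.$$
By Minkowski's inequality, the square root of the left side of (12) at $\alpha^0$ is at least $\sqrt2-\frac3Q(\sum_{i,j}\alpha^0_{i,j})^{1/2}$, uniformly in $\lambda$. Hence a multiple $(1+o(1))\alpha^0$ satisfies (12) and lies in $[0,Q]^{K\times N}$.

On $\mathsf{Good}$, the algorithm therefore raises no flag, sends exactly $B^\star$ bits, and has regret at most
$$\Big(\sum_{i,j}\alpha^0_{i,j}\Delta_{i,j}(\mu)+o(1)\Big)\ell.$$
All other outcomes contribute $O(1)$ expected regret and $o(1)$ expected bits. Taking the infimum over $\alpha^0$ completes the proof. ∎

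## D Appendix / Limitations

- The algorithms need a common clock, reliable links, a known graph and a known horizon.
- Computing $\gamma$ is NP-hard in general. Using an arbitrary spanning out-tree gives a limiting cost of at most $2N-2$ bits.
- Theorem 2 holds at every horizon $T\ge NK$, but Theorems 1 and 5 are asymptotic and their convergence is very slow.

Slow convergence is unavoidable. The next proposition shows that, once $T$ exceeds a constant multiple of $K\log T$, regret $O(K\log T)$ with a bounded number of bits requires $\log\log T=\Omega(K)$ as $K$ grows. Its proof combines a disjointness reduction, as in Karpov and Zhang [2022], with a simulation of clocks, as in Impagliazzo and Williams [2010].

**Proposition 1.** *Let $N=2$, $c_0\ge1$ and $t=\lceil80c_0K\log T\rceil\le T$, with $T\ge2$. Suppose that $\mathbb E[R_1(T)]\le c_0K\log T$ and $\mathbb E[C(T)]\le b$ on every Gaussian instance whose positive gaps are at least $1/4$. Then $(b+1)\log t\ge cK$.*

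*Proof.* Two parties hold $x,x'\in\{0,1\}^{K-1}$ with at most one common 1. Deciding whether they have one, with error at most $1/3$, requires $\Omega(K)$ bits even with shared randomness [Razborov, 1992].

Give arm $i<K$ the local means $x_i$ and $x_i'$, and give arm $K$ the local means $3/4$. All positive gaps are at least $1/4$. Arm $K$ is optimal exactly when the inputs are disjoint.

The parties simulate the first $t$ slots. Each repeatedly announces the next slot in which its agent would transmit if it heard nothing more, or reports that there is none. They advance to the earlier slot and exchange its messages in a self-delimiting code. They stop if the agents' total would exceed $10b$ bits. The simulation uses $O((b+1)\log t)$ bits and stops early with probability at most $1/10$.

They answer "disjoint" if agent 1 pulled arm $K$ more than $t/2$ times. A wrong answer after a complete simulation entails regret at least $t/8$, which has probability at most $1/10$. The disjointness lower bound now proves the claim. ∎
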